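# A Short Proof of Mond-Weir Type Second Order Symmetric Strong Duality with Cone Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a multiplier-free proof of the Mond-Weir type strong duality theorem of Kim, Lee and Lee for nondifferentiable multiobjective second order symmetric dual programs over cones. Their definiteness, sign and linear independence hypotheses are unchanged, and two continuous derivatives suffice instead of three derivatives. The proof uses two explicit feasible curves and the separation of a compact convex set from a cone. Weak efficiency of the dual point requires pseudo-invexity in the form used in their proof, with one second order vector for each objective. We also show that their Wolfe type strong duality theorem is false as printed. Under its hypotheses, its conclusion holds exactly when the primal solution satisfies $\bar y\in C_2$.

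*Mathematics Subject Classification:* 90C29, 90C46.
*Key words and phrases:* Symmetric duality, Cone constraints, Support functions, Feasible curves.

## 1. Introduction

Symmetric duality goes back to Dorn [5] for quadratic programs and to Dantzig et al. [4] for nonlinear ones. Bazaraa and Goode [2] replaced the orthants by convex cones, and Mond and Schechter [14] allowed support functions in the objectives. Strong duality for such pairs is closely related to classical converse duality. In that setting, nonsingular Hessians appear in the work of Hanson [8], Huard [9] and Mangasarian [13], and Craven and Mond [3] gave a proof from the Fritz John conditions.

For second order pairs over cones, see Gulati et al. [6], Kim, Kang and Lee [11], and Gulati and Mehndiratta [7]. Husain and Ahmad [10] and Ahmad and Husain [1] corrected theorems for related models. The work closest to ours is that of Kim, Lee and Lee [12], whose central result is the Mond-Weir type strong duality theorem [12, Theorem 3.2]. Their proof is the only earlier one of that theorem known to us. It starts from a Fritz John system of eleven conditions, with five groups of multipliers and third derivatives. It then excludes the degenerate case and solves for the multipliers.

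In this paper we prove that theorem without any multiplier rule. The idea is that the second order variable $p$ can give the constraint vector any prescribed value. Rescaling this vector shows that $\bar p=0$. A perturbation of size $t$ can then be compensated through $p$ at a cost of $O(t^2)$, while linear independence lets us shift a weighted gain onto all objectives at once. This yields one inequality, from which dual feasibility and equality of the objective values are read off.

Descent along a curve followed by separation is a classical technique. The weak duality computation and the sign argument at the end of Step 1 below are those of [12]. No result of [12] is assumed.

Section 3 contains the proof. Section 4 applies it to the Wolfe type pair, where the additional condition $\bar y\in C_2$ is needed. Section 5 gives examples, including a counterexample to [12, Theorem 4.2].

## 2. Preliminaries

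**Definition 2.1.** For a cone $C$, put $C^*=\{z : x^Tz\ge 0\text{ for all }x\in C\}$. For a nonempty compact convex set $B$, put $s(x|B)=\max_{z\in B}x^Tz$.

The function $s(\cdot|B)$ is convex and positively homogeneous. We use two standard facts [15, Corollary 11.4.2 and Theorem 14.1]. A nonempty compact convex set can be strongly separated from a nonempty closed convex set disjoint from it, and $C^{**}=C$ for every closed convex cone $C$.

The following data are fixed. The index $i$ always runs from $1$ to $k$, and $e=(1,\dots,1)^T\in\mathbb R^k$.

- $f=(f_1,\dots,f_k):\mathbb R^n\times\mathbb R^m\to\mathbb R^k$ is twice continuously differentiable.
- $C_1\subset\mathbb R^n$, $C_2\subset\mathbb R^m$ and $K\subset\mathbb R^k$ are closed convex cones, with $\mathbb R^k_+\subset K$.
- $B_i\subset\mathbb R^n$ and $D_i\subset\mathbb R^m$ are nonempty compact convex sets.
- $\Lambda=\{\lambda\in\operatorname{int}K^*:\lambda^Te=1\}$.

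**Definition 2.2.** A feasible point $\bar\xi$ is *$K$-weakly efficient* for minimizing $\Phi$ if no feasible $\xi$ satisfies $\Phi(\bar\xi)-\Phi(\xi)\in\operatorname{int}K$. Maximizing $\Psi$ means minimizing $-\Psi$.

Since $\mathbb R^k_+\subset K$, no feasible point is strictly better in every component than a $K$-weakly efficient point. Also $K^*\subset\mathbb R^k_+$, so every $\lambda\in\Lambda$ has positive components.

## 3. Mond-Weir Type Symmetric Duality

For points $(x,y,\lambda,w,p)$ and $(u,v,\lambda,z,r)$, with $w_i,p_i\in\mathbb R^m$ and $z_i,r_i\in\mathbb R^n$, write

$$G=\sum_i\lambda_i[\nabla_yf_i(x,y)-w_i+\nabla_{yy}f_i(x,y)p_i],\qquad Q=\frac12\sum_i\lambda_ip_i^T\nabla_{yy}f_i(x,y)p_i,$$

$$F=\sum_i\lambda_i[\nabla_xf_i(u,v)+z_i+\nabla_{xx}f_i(u,v)r_i],\qquad R=\frac12\sum_i\lambda_ir_i^T\nabla_{xx}f_i(u,v)r_i.$$

In this notation the pair of [12] is

$$
\begin{aligned}
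(\mathbf{MP})\quad&\text{Minimize}&&\Phi=\big(f_i(x,y)+s(x|B_i)-y^Tw_i-Q\big)_{i=1}^k\\
&\text{subject to}&&-G\in C_2^*,\quad y^TG\ge0,\quad x\in C_1,\quad w_i\in D_i,\quad\lambda\in\Lambda,\\[6pt]
(\mathbf{MD})\quad&\text{Maximize}&&\Psi=\big(f_i(u,v)-s(v|D_i)+u^Tz_i-R\big)_{i=1}^k\\
&\text{subject to}&&F\in C_1^*,\quad u^TF\le0,\quad v\in C_2,\quad z_i\in B_i,\quad\lambda\in\Lambda.
\end{aligned}
$$

For a primal point and a dual point with the same $\lambda$, put

$$\Delta_1=\sum_i\lambda_i[f_i(x,v)-f_i(u,v)+(x-u)^Tz_i]+R,$$

$$\Delta_2=\sum_i\lambda_i[f_i(x,y)-f_i(x,v)+(v-y)^Tw_i]-Q.$$

The two points satisfy the *pseudo-invexity condition* if there are $\eta_1\in C_1-u$ and $\eta_2\in C_2-y$ such that

$$\eta_1^TF\ge0\ \Rightarrow\ \Delta_1\ge0,\qquad -\eta_2^TG\ge0\ \Rightarrow\ \Delta_2\ge0.$$

**Theorem 3.1.** (Weak Duality). *If feasible points of* (MP) *and* (MD) *with the same $\lambda$ satisfy the pseudo-invexity condition, then $\Psi-\Phi\notin\operatorname{int}K$.*

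*Proof.* Since $s(x|B_i)\ge x^Tz_i$ and $s(v|D_i)\ge v^Tw_i$, we have

$$\lambda^T(\Phi-\Psi)\ge\Delta_1+\Delta_2.\tag{1}$$

The constraints give $\eta_1^TF\ge-u^TF\ge0$ and $-\eta_2^TG\ge y^TG\ge0$. Hence $\lambda^T(\Psi-\Phi)\le0$, whereas $\lambda^T\xi>0$ for every $\xi\in\operatorname{int}K$. ∎

**Remark 3.1.** Our condition is the hypothesis of [12, Theorem 3.1] as it is applied in inequalities (5) and (6) of that paper, with separate vectors $r_i,p_i$ for each objective. Read literally, [12, Definition 2.4] supplies it only when $r_1=\dots=r_k$ and $p_1=\dots=p_k$. Under that reading, the proof below gives weak efficiency among dual points with $r_1=\dots=r_k$, and weak efficiency among all dual points can fail (Section 5, case (3)). The other conclusions of Theorem 3.2 use no invexity.

**Lemma 3.1.** *Let $A$ be a nonempty compact convex set and $C$ a closed convex cone. If $s(x|A)\ge0$ for all $x\in C$, then $A\cap C^*\ne\emptyset$.*

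*Proof.* Otherwise separation gives $x$ with $s(x|A)<\inf_{c\in C^*}x^Tc$. A finite infimum of a linear function over a cone is zero. Thus $x\in C^{**}=C$ and $s(x|A)<0$, a contradiction. ∎

**Theorem 3.2.** (Strong Duality). *Let $(\bar x,\bar y,\bar\lambda,\bar w,\bar p)$ be $K$-weakly efficient for* (MP), *and fix $\lambda=\bar\lambda$ in* (MD). *With all derivatives taken at $(\bar x,\bar y)$, suppose that*

(i) *either every $\nabla_{yy}f_i$ is positive definite and $\sum_i\bar\lambda_i\bar p_i^T(\nabla_yf_i-\bar w_i)\ge0$, or every $\nabla_{yy}f_i$ is negative definite and this sum is $\le0$;*

(ii) *the vectors $\bar a_i=\nabla_yf_i-\bar w_i+\nabla_{yy}f_i\,\bar p_i$ are linearly independent.*

*Then $\bar p=0$, and there are $\bar z_i\in B_i$ such that $(\bar x,\bar y,\bar\lambda,\bar z,\bar r=0)$ is feasible for* (MD) *and has the same objective value as the primal solution. If the primal solution satisfies the pseudo-invexity condition with every feasible point of* (MD), *then this dual point is $K$-weakly efficient.*

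*Proof.* Keep $\lambda=\bar\lambda$ throughout, and put $H_i=\nabla_{yy}f_i(\bar x,\bar y)$ and $\bar G=\sum_i\lambda_i\bar a_i$. The Hessians remain invertible for $(x,y)$ near $(\bar x,\bar y)$. So, for arbitrary $a_i\in\mathbb R^m$, the choice

$$p_i=[\nabla_{yy}f_i(x,y)]^{-1}\big(a_i-\nabla_yf_i(x,y)+w_i\big)\tag{2}$$

makes $G=\sum_i\lambda_ia_i$.

*Step 1: $\bar p=0$.* Keep $\bar x,\bar y,\bar w$ and take $a_i=(1+t)\bar a_i$ with $|t|<1$, so that $p_i=\bar p_i+tH_i^{-1}\bar a_i$. These points are feasible because $G=(1+t)\bar G$. The objectives change only through their common term $-Q$, so $Q$ is largest at $t=0$. Therefore

$$0=\frac{dQ}{dt}\Big|_{t=0}=\sum_i\lambda_i\bar p_i^T\bar a_i=\sum_i\lambda_i\bar p_i^T(\nabla_yf_i-\bar w_i)+\sum_i\lambda_i\bar p_i^TH_i\bar p_i.$$

By (i), the last two sums are both nonnegative or both nonpositive, so both vanish. Definiteness gives $\bar p=0$, and hence $\bar a_i=\nabla_yf_i-\bar w_i$.

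*Step 2: one inequality.* Put $A_i=\nabla_xf_i+B_i$. Take any $x\in C_1$, $w_i\in D_i$ and $c\in C_2^*$. We claim that

$$\sum_i\lambda_id_i+\bar y^Tc\ge0,\qquad\text{where }\ d_i=s(x|A_i)-s(\bar x|A_i)-\bar y^T(w_i-\bar w_i).\tag{3}$$

Suppose that the left side equals $-2\varepsilon<0$. By (ii), there is $h\in\mathbb R^m$ with $h^T\bar a_i=-d_i-\varepsilon$ for every $i$. Summing with weights $\lambda_i$ gives $h^T\bar G=\bar y^Tc+\varepsilon$. For small $t>0$, let

$$x(t)=\bar x+t(x-\bar x),\quad y(t)=\bar y+th,\quad w(t)=\bar w+t(w-\bar w),\quad a_i(t)=\bar a_i-tc,$$

and define $p(t)$ by (2). This point is feasible, since $x(t)\in C_1$, $w_i(t)\in D_i$, $-G(t)=-\bar G+tc\in C_2^*$, and

$$y(t)^TG(t)=\bar y^T\bar G+\varepsilon t-t^2h^Tc\ge\bar y^T\bar G\ge0.\tag{4}$$

In (2), the inverse matrix is bounded, and the vector it multiplies is a $C^1$ function of $t$ vanishing at $0$. Hence $p(t)=O(t)$ and $Q(t)=O(t^2)$. Taylor's formula and the convexity of $s(\cdot|B_i)$ now give, for every $i$,

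$$\Phi_i(t)-\Phi_i(0)\le t(d_i+h^T\bar a_i)+O(t^2)=-\varepsilon t+O(t^2)<0.\tag{5}$$

This contradicts weak efficiency and proves (3).

*Step 3: the dual point.* We vary $c$, $w$ and $x$ in (3) one at a time.

- Taking $x=\bar x$ and $w=\bar w$ gives $\bar y\in C_2^{**}=C_2$.
- Taking $x=\bar x$ and $c=0$, and varying one $w_i$, gives $\bar y^T\bar w_i=s(\bar y|D_i)$.
- Taking $w=\bar w$ and $c=0$ gives $s(x|A)\ge s(\bar x|A)$ for all $x\in C_1$, where $A=\sum_i\lambda_iA_i$. The choices $x=0$ and $x=2\bar x$ show that $s(\bar x|A)=0$.

By Lemma 3.1, there are $\bar z_i\in B_i$ with $\bar F=\sum_i\lambda_i(\nabla_xf_i+\bar z_i)\in C_1^*$. In the identity

$$0=s(\bar x|A)=\bar x^T\bar F+\sum_i\lambda_i\big[s(\bar x|B_i)-\bar x^T\bar z_i\big],$$

every term on the right is nonnegative. Thus $\bar x^T\bar F=0$ and $\bar x^T\bar z_i=s(\bar x|B_i)$. It follows that $(\bar x,\bar y,\bar\lambda,\bar z,0)$ is feasible for (MD), and that the $i$th objective of each program equals $f_i(\bar x,\bar y)+s(\bar x|B_i)-s(\bar y|D_i)$. The last assertion follows from this equality and Theorem 3.1. ∎

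**Remark 3.2.** The positive definite alternative in (i) never occurs. In Step 1 it would give $d^2Q/dt^2=\sum_i\lambda_i\bar a_i^TH_i^{-1}\bar a_i>0$ at a maximum. We retain it to match the statement in [12]. The negative definite alternative does occur (Section 5, case (1)).

**Theorem 3.3.** (Converse Duality). *Let $(\bar u,\bar v,\bar\lambda,\bar z,\bar r)$ be $K$-weakly efficient for* (MD), *and fix $\lambda=\bar\lambda$ in* (MP). *With all derivatives taken at $(\bar u,\bar v)$, suppose that*

(i) *either every $\nabla_{xx}f_i$ is positive definite and $\sum_i\bar\lambda_i\bar r_i^T(\nabla_xf_i+\bar z_i)\ge0$, or every $\nabla_{xx}f_i$ is negative definite and this sum is $\le0$;*

(ii) *the vectors $\nabla_xf_i+\bar z_i+\nabla_{xx}f_i\,\bar r_i$ are linearly independent.*

*Then some $(\bar u,\bar v,\bar\lambda,\bar w,\bar p=0)$ is feasible for* (MP) *and has the same objective value. It is $K$-weakly efficient if every feasible point of* (MP) *satisfies the pseudo-invexity condition with the dual solution.*

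*Proof.* Replace $f$ by $\tilde f(y,x)=-f(x,y)$, and exchange $C_1$ with $C_2$ and $B_i$ with $D_i$. Regard $(v,u,\lambda,z,r)$ as the primal point and $(y,x,\lambda,w,p)$ as the dual point. Then $(\Phi,\Psi,G,F,\Delta_1,\Delta_2)$ becomes $(-\Psi,-\Phi,-F,-G,\Delta_2,\Delta_1)$, and Theorem 3.2 applies. ∎

## 4. Wolfe Type Symmetric Duality

The second pair of [12] is

$$
\begin{aligned}
(\mathbf{WP})\quad&\text{Minimize}&&\Phi-(y^TG)e\\
&\text{subject to}&&-G\in C_2^*,\quad x\in C_1,\quad w_i\in D_i,\quad\lambda\in\Lambda,\\[6pt]
(\mathbf{WD})\quad&\text{Maximize}&&\Psi-(u^TF)e\\
&\text{subject to}&&F\in C_1^*,\quad v\in C_2,\quad z_i\in B_i,\quad\lambda\in\Lambda.
\end{aligned}
$$

Two points with the same $\lambda$ satisfy the *invexity condition* if $\Delta_1\ge\eta_1^TF$ and $\Delta_2\ge-\eta_2^TG$ for some $\eta_1\in C_1-u$ and $\eta_2\in C_2-y$. As in Remark 3.1, this is the form in which [12] applies its hypothesis.

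**Theorem 4.1.** (Weak Duality). *If feasible points of* (WP) *and* (WD) *with the same $\lambda$ satisfy the invexity condition, then $[\Psi-(u^TF)e]-[\Phi-(y^TG)e]\notin\operatorname{int}K$.*

*Proof.* Inequality (1) still holds, so $\lambda^T(\Phi-\Psi)\ge\eta_1^TF-\eta_2^TG\ge-u^TF+y^TG$. The stated difference therefore has nonpositive inner product with $\lambda$. ∎

The next statement appears in [12, Theorem 4.2] without the condition $\bar y\in C_2$. That condition does not follow from the other hypotheses (Section 5, case (2)).

**Theorem 4.2.** (Strong Duality). *Let $(\bar x,\bar y,\bar\lambda,\bar w,\bar p)$ be $K$-weakly efficient for* (WP), *and fix $\lambda=\bar\lambda$ in* (WD). *Suppose that* (i) *of Theorem 3.2 holds and that the vectors $\nabla_yf_i(\bar x,\bar y)-\bar w_i$ are linearly independent. Then* (WD) *has a feasible point $(\bar x,\bar y,\bar\lambda,\bar z,\bar r=0)$ with the same objective value if and only if $\bar y\in C_2$. Such a point is $K$-weakly efficient if the primal solution satisfies the invexity condition with every feasible point of* (WD).

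*Proof.* The condition $\bar y\in C_2$ is necessary because it is a constraint of (WD). Assume that it holds, and use the notation of the proof of Theorem 3.2.

Along the curve of Step 1, the quadratic function $\bar y^TG+Q$ of $t$ is largest at $t=0$. Its first two derivatives give

$$\bar y^T\bar G+\sum_i\lambda_i\bar p_i^T(\nabla_yf_i-\bar w_i)+\sum_i\lambda_i\bar p_i^TH_i\bar p_i=0,\qquad\sum_i\lambda_i\bar a_i^TH_i^{-1}\bar a_i\le0.$$

In the negative definite case, all three terms of the equation are nonpositive, the first because $\bar y\in C_2$. In the positive definite case, the inequality forces every $\bar a_i=0$, so $\bar G=0$ and all three terms are nonnegative. In either case $\bar p=0$ and $\bar y^T\bar G=0$. In particular, the vectors $\bar a_i=\nabla_yf_i-\bar w_i$ are linearly independent.

If (3) failed, then by (4) and (5) the curve of Step 2 would be feasible for (WP) and would lower every component of $\Phi-(y^TG)e$. So (3) holds. Step 3 then gives a feasible point of (WD) with $\Phi=\Psi$ and $\bar x^T\bar F=0=\bar y^T\bar G$. The objective values agree, and Theorem 4.1 gives the last assertion. ∎

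**Theorem 4.3.** (Converse Duality). *Let $(\bar u,\bar v,\bar\lambda,\bar z,\bar r)$ be $K$-weakly efficient for* (WD), *and fix $\lambda=\bar\lambda$ in* (WP). *Suppose that* (i) *of Theorem 3.3 holds and that the vectors $\nabla_xf_i(\bar u,\bar v)+\bar z_i$ are linearly independent. Then* (WP) *has a feasible point $(\bar u,\bar v,\bar\lambda,\bar w,\bar p=0)$ with the same objective value if and only if $\bar u\in C_1$. Such a point is $K$-weakly efficient if every feasible point of* (WP) *satisfies the invexity condition with the dual solution.*

*Proof.* Make the substitution used for Theorem 3.3 and apply Theorem 4.2. ∎

## 5. Special Cases

One family of programs supplies all the examples mentioned above. Let $n=1$, $m=k$, $C_1=\mathbb R_+$, $C_2=K=\mathbb R^k_+$, $B_i=\{0\}$, $D_i=\{0\}$ and

$$f_i(x,y)=\psi_i(x)-y_i-\tfrac12\|y\|^2,$$

where $\psi_i$ is smooth, $\psi_i(0)=0$ and $\psi_i\ge0$ on $\mathbb R_+$. Write $e_i$ for the unit vectors. Then $\nabla_yf_i=-e_i-y$, $\nabla_{yy}f_i=-I$ and $G=-\lambda-y-\sum_i\lambda_ip_i$. For $x\ge0$,

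$$\lambda^T\Phi-y^TG=\sum_i\lambda_i\big[\psi_i(x)+\tfrac12\|y+p_i\|^2\big]\ge0.\tag{6}$$

Thus no feasible point of (MP) or (WP) has all its objectives negative, and every feasible point with value $0$ is $K$-weakly efficient. Put $\bar\lambda=e/k$.

**(1) The hypotheses of Theorem 3.2 can all hold.** Let $\psi_i(x)=x$. The point $\bar x=0$, $\bar y=0$, $\bar p=0$ is feasible for (MP) with value $0$. It satisfies (i) and (ii), with $\bar a_i=-e_i$. For $\eta_1=x-u$ and $\eta_2=v-y$, we have

$$\Delta_1=\eta_1^TF,\qquad\Delta_2+\eta_2^TG=\tfrac12\sum_i\lambda_i\|v-y-p_i\|^2\ge0.$$

So the invexity and pseudo-invexity conditions hold for all feasible pairs with the same $\lambda$.

**(2) Theorem 4.2 of [12] fails for every $k\ge1$.** Keep $\psi_i(x)=x$, and take

$$\bar x=0,\qquad\bar y=-\frac{e}{2k},\qquad\bar p_i=\frac{e}{2k}.$$

Here $G=-\bar\lambda$, so the point is feasible for (WP). Its objectives are equal by symmetry and vanish by (6), so it is $K$-weakly efficient. The vectors $\nabla_yf_i$ are the columns of the invertible matrix $-I+ee^T/(2k)$, and $\bar p_i^T\nabla_yf_i=-1/(4k)<0$. All hypotheses of [12, Theorem 4.2] therefore hold. But $\bar y\notin C_2$, so no feasible point of (WD) has $v=\bar y$.

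The error lies in equation (34) of [12], which expresses stationarity in $\lambda$ without a multiplier for the constraint $\lambda^Te=1$.

**(3) Pseudo-invexity with one common vector does not give dual weak efficiency.** Let $k=2$, $\psi_1(x)=x+\sin x$ and $\psi_2(x)=x-\sin x$. The primal point of case (1) is still $K$-weakly efficient, has value $0$, and satisfies (i) and (ii). The function $\bar\lambda^Tf$ is the same as in case (1), so for $\lambda=\bar\lambda$ the pseudo-invexity condition holds whenever $r_1=r_2$.

However, the point $u=\pi/2$, $v=0$, $(r_1,r_2)=(2,0)$ has $F=0$ and $R=-1$. It is feasible for (MD), and $\Psi=(\pi/2+2,\ \pi/2)\in\operatorname{int}K$. Hence no dual point with value $0$ is $K$-weakly efficient.

## References

1. I. Ahmad and Z. Husain, Second order symmetric duality in multiobjective programming involving cones, *Optim. Lett.*, **7** (2013), 1353-1365.
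2. M. S. Bazaraa and J. J. Goode, On symmetric duality in nonlinear programming, *Oper. Res.*, **21** (1973), 1-9.
3. B. D. Craven and B. Mond, On converse duality in nonlinear programming, *Oper. Res.*, **19** (1971), 1075-1078.
4. G. B. Dantzig, E. Eisenberg and R. W. Cottle, Symmetric dual nonlinear programs, *Pacific J. Math.*, **15** (1965), 809-812.
5. W. S. Dorn, A symmetric dual theorem for quadratic programs, *J. Oper. Res. Soc. Japan*, **2** (1960), 93-97.
6. T. R. Gulati, S. K. Gupta and I. Ahmad, Second-order symmetric duality with cone constraints, *J. Comput. Appl. Math.*, **220** (2008), 347-354.
7. T. R. Gulati and G. Mehndiratta, Nondifferentiable multiobjective Mond-Weir type second-order symmetric duality over cones, *Optim. Lett.*, **4** (2010), 293-309.
8. M. A. Hanson, A duality theorem in nonlinear programming with nonlinear constraints, *Austral. J. Statist.*, **3** (1961).
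9. P. Huard, Dual programs, *IBM J. Res. Develop.*, **6** (1962), 137-139.
10. Z. Husain and I. Ahmad, Note on Mond-Weir type nondifferentiable second order symmetric duality, *Optim. Lett.*, **2** (2008), 599-604.
11. D. S. Kim, H. S. Kang and Y. J. Lee, Second order symmetric duality for nondifferentiable multiobjective programming involving cones, *Taiwanese J. Math.*, **12(6)** (2008), 1347-1363.
12. D. S. Kim, Y. J. Lee and H. J. Lee, Nondifferentiable multiobjective second order symmetric duality with cone constraints, *Taiwanese J. Math.*, **12(8)** (2008), 1943-1964.
13. O. L. Mangasarian, Duality in nonlinear programming, *Quart. Appl. Math.*, **20** (1962), 300-302.
14. B. Mond and M. Schechter, Nondifferentiable symmetric duality, *Bull. Austral. Math. Soc.*, **53** (1996), 177-188.
15. R. T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, 1970.
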